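# COMMUNICATION REQUIREMENTS OF OFFSET-FREE PLANT-WIDE CONTROL WITH LOCAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed MPC schemes differ in what the controllers tell each other, and a poor choice can destabilize the plant. This paper determines how much the controllers must exchange when each is designed from the model of its own unit only. We consider square, open-loop stable linear plants on a strongly connected flowsheet, with fixed and sufficiently wide bounds on the dynamics and on the inverse steady-state gain. The controllers are time invariant and continuous in their signals and models, but may be nonlinear and of any finite order. They must remove offset for every such plant and every initial state. Among schemes that come to rest at zero when undisturbed, the least number of scalar communication channels is proved to equal the number of scalar streams in the flowsheet. Giving every controller the whole plant state and all applied inputs does not save a channel. A cooperation based algorithm attains the minimum and also converges to the constrained plant-wide optimal steady state. For schemes that are only ultimately bounded, and may use the channels to transmit their models, the lower bound on each cut of the flowsheet drops by one. Two examples are presented.

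**Keywords:** MPC, plant-wide control, recycle, communication requirements

## 1. INTRODUCTION

A chemical plant is modeled, tuned and maintained one unit at a time, while recycles make it behave as a whole. One would like to design each controller from its own unit model and leave the rest to signals exchanged on line. The basic question is then how many signals are needed before the plant can be relied on to reach its set points.

(Venkat *et al.*, 2004) showed by example that MPC controllers which exchange their plans but keep local objectives can be unstable. They proposed cooperation on a plant-wide objective, an approach developed further by (Stewart *et al.*, 2010). Longer horizons need not repair a noncooperative scheme (Salizzoni *et al.*, 2026). These results concern particular algorithms, and leave open whether some cheaper scheme is as reliable as cooperation. Necessary conditions on communication are available for stabilizing a known plant (Wang and Davison, 1973; Park and Sahai, 2013). However, a designer who knows the whole of a stable plant often needs no communication: decentralized integrators suffice when the leading principal minors of the gain are nonzero (Fisher and Fuller, 1958; Davison, 1976). Design from local models was studied by (Langbort and Delvenne, 2010) and (Farokhi *et al.*, 2013), who bound the loss of performance for fully actuated plants. Controller networks that copy the interconnection of the plant are a standard design choice (Langbort *et al.*, 2004), but we know of no proof that so many signals are necessary. The closest ideas come from economics and computing. (Mount and Reiter, 1974) and (Abelson, 1980) bound the dimension of the messages needed to verify or compute an outcome, and (Saari and Simon, 1978) and (Jordan, 1987) study the additional information that stable market adjustment requires.

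Our aim is an exact count for continuous, time-invariant controllers designed from local models. We show that, on a strongly connected flowsheet, schemes that rest at zero need one channel per stream. Each cut of the flowsheet into two connected parts must be crossed by at least as many channels as streams. The internal model principle (Francis and Wonham, 1976) requires a regulator to reproduce the disturbance dynamics, and this is a counterpart for the interconnection. It does not follow from the verification bounds cited above, because each controller can verify without any message that its own error is zero. The whole requirement comes from having to converge. Since a cooperative scheme meets the bound, no scheme in this class is both reliable and cheaper in channels than cooperation.

## 2. MODELING THE INTERACTIONS

**Flowsheet.** The units $1,\dots,M$, $M\ge2$, are the vertices of a directed multigraph without self-loops. Its edges $e\in\mathcal E$ are the *streams*. Each stream is one scalar interaction variable, such as a flow, a composition or a temperature. We write $\mathrm{in}(i)$ and $\mathrm{out}(i)$ for the streams that enter and leave unit $i$. The flowsheet is assumed strongly connected, so every stream lies on a recycle. The word "connected" alone refers to the graph with directions ignored.

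**Local models.** Unit $i$ is described by

$$
\begin{aligned}
x_i(k+1)&=A_ix_i(k)+B_iu_i(k)+\sum_{e\in \mathrm{in}(i)}F_ew_e(k),\\
w_e(k)&=H_ex_i(k),\quad e\in\mathrm{out}(i),\\
y_i(k)&=C_ix_i(k)+d_i,
\end{aligned}\tag{1}
$$

in which $y_i$ is the tracking error, the constant $d_i$ combines disturbance and set point, and $\dim y_i=\dim u_i$. The matrices in (1) form the *local model* $\theta_i$.

**Plant class.** Eliminating the streams gives $x(k+1)=Ax(k)+Bu(k)$ and $y=Cx+d$. Let $g(k)=CA^{k-1}B$, and let $G=C(I-A)^{-1}B$ be the steady-state gain. For $L,\delta>0$, the class $\mathcal C(L,\delta)$ consists of the plants on the flowsheet for which $A$ is Schur stable and

$$
\sum_{k\ge1}(k+1)\|g(k)\|\le L,\qquad \sigma_{\min}(G)\ge\delta. \tag{2}
$$

Norms are Euclidean unless marked otherwise. The flowsheet and the numbers $L,\delta$ are known to all designers.

## 3. PROBLEM FORMULATION AND ASSUMPTIONS

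A *scheme* has a fixed, ordered, finite list of *channels*. Each channel carries one real number per sample from one controller to one other, and may join any two controllers. Controller $i$ has a state $\zeta_i$ and the information $I_i=(\theta_i,\zeta_i,y_i,x)$. The dimension of $\zeta_i$ is finite and is fixed by the dimensions of the unit. Within a sample the channels are used in order:

$$
\begin{aligned}
m_l&=\mu_l(I_i,\ \text{earlier messages to } i)\quad\text{if $i$ sends on channel } l,\\
u_i&=\kappa_i(I_i,\ \text{all messages to } i),\\
\zeta_i(k+1)&=f_i(I_i,\ \text{all messages to } i,\ u).
\end{aligned}\tag{3}
$$

The maps are time invariant and jointly continuous in the signals and in $\theta_i$. They need to be defined only for local models that occur in the plant class. The whole plant state $x$ and all applied inputs $u$ are supplied free of charge, while $\theta_i$ and $y_i$ are private. Iterative schemes are included: sending a scalar trajectory of length $N$ to a neighbor $p$ times per sample uses $pN$ channels.

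A scheme *regulates* a set of plants if the following hold.

- **(R1)** For every plant, every $d$ and every initial state $(x,\zeta)$, we have $y(k)\to0$.
- **(R2)** For $d=0$, $\limsup_k\|(x(k),\zeta(k))\|$ has a bound that holds for all initial states and is uniform on compact sets of plants.

A regulating scheme is *centered* if the maps (3) vanish when all their signal arguments vanish, and if for $d=0$ the closed-loop state always tends to zero. This is the usual situation for controllers written in deviation variables. By scaling, every linear regulating scheme is centered. A scheme that is not centered may, for instance, hold model parameters on its channels as constant signals.

**Theorem 1.** *For every strongly connected flowsheet there are $L_0,\delta_0>0$ such that the following holds for all $L\ge L_0$ and $0<\delta\le\delta_0$. The least number of channels in a centered scheme (3) that regulates $\mathcal C(L,\delta)$ is $|\mathcal E|$.*

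The constants do not depend on the scheme or on its order. The upper bound is proved in section 4 and the lower bound in section 5.

## 4. COOPERATION BASED CONTROL

Let $\Phi(u)=\frac12\|Gu+d\|^2$ be the sum of the steady-state objectives of the units. Let $U_i$ be a nonempty closed convex input set for unit $i$, and let $U=\prod_iU_i$. In the algorithm below each controller takes one feasible step per sample on this common objective. The gradient is supplied by one price per stream, sent against the direction of the stream.

**Algorithm 1.** Controller $i$ stores a costate $\lambda_i$ and its previous input $\bar u_i$. At each sample:

1. For each $e\in\mathrm{in}(i)$, send $\pi_e=F_e^T\lambda_i$ to the unit that $e$ leaves.
2. Apply $u_i=\arg\min_{v\in U_i}\ \lambda_i^TB_iv+\frac1{2\varepsilon}\|v-\bar u_i\|^2$.
3. Set $\lambda_i\leftarrow A_i^T\lambda_i+C_i^Ty_i+\sum_{e\in\mathrm{out}(i)}H_e^T\pi_e$ and $\bar u_i\leftarrow u_i$.

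The ingredients are known: low-gain integral control (Davison, 1976), projected gradient feedback (Hauswirth *et al.*, 2024) and distributed adjoint equations (Mårtensson and Rantzer, 2009). We verify that one step size serves the whole class.

**Theorem 2.** *Let $0<\varepsilon<1/L^2$. For every plant in $\mathcal C(L,\delta)$, every $d$ and every initial state, the inputs of Algorithm 1 are feasible and converge to the minimizer of $\Phi$ over $U$. Without input constraints, Algorithm 1 is a linear centered scheme with $|\mathcal E|$ channels that regulates $\mathcal C(L,\delta)$.*

*Proof.* Step 3 reads $\lambda(k+1)=A^T\lambda(k)+C^Ty(k)$. Step 2 reads $u(k)=\Pi_U(u(k-1)-\varepsilon q(k))$, in which $q=B^T\lambda$ and $\Pi_U$ is the projection onto $U$. For the analysis, put $u(k)=u(0)$ for $k<0$ and $\Delta(k)=u(k)-u(k-1)$. Then

$$
q(k)=\sum_{j\ge2}\Gamma(j)u(k-j)+G^Td+q_0(k),\qquad \Gamma(j)=\sum_{l=1}^{j-1}g(l)^Tg(j-l),
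$$

in which $q_0$ comes from the initial state and decays exponentially. We have $\sum_j\Gamma(j)=G^TG$, and (2) gives

$$
\sum_jj\|\Gamma(j)\|\le2\Big(\sum_k\|g(k)\|\Big)\Big(\sum_kk\|g(k)\|\Big)\le L^2/2 .
$$

Let $\tilde q(k)=q(k)-\nabla\Phi(u(k-1))$, and write $\|\cdot\|_T$ for the $\ell^2$ norm over $1\le k\le T$. Since $u(k-1)-u(k-j)$ is a sum of $j-1$ past increments,

$$
\|\tilde q\|_T\le\tfrac12L^2\|\Delta\|_T+\|q_0\|_{\ell^2}. \tag{4}
$$

The projection gives $q(k)^T\Delta(k)\le-\|\Delta(k)\|^2/\varepsilon$ for $k\ge1$. As $\|G\|\le L$,

$$
\Phi(u(k))-\Phi(u(k-1))\le-\big(\tfrac1\varepsilon-\tfrac12L^2\big)\|\Delta(k)\|^2-\tilde q(k)^T\Delta(k).
$$

Summing and using (4),

$$
\big(\tfrac1\varepsilon-L^2\big)\|\Delta\|_T^2\le\Phi(u(0))+\|q_0\|_{\ell^2}\|\Delta\|_T .
$$

Hence $\Delta\in\ell^2$, and $\tilde q(k)\to0$ by (4). The input therefore follows the iteration $u\mapsto\Pi_U(u-\varepsilon\nabla\Phi(u))$ up to an error that tends to zero. This map is a contraction with factor at most $1-\varepsilon\delta^2$, and its fixed point is the minimizer. So $u(k)$ converges to the minimizer, and $x$ and $\lambda$ converge because $A$ is stable. Without constraints the limit is $u=-G^{-1}d$, so $y\to0$. For $d=0$ all states tend to zero. ∎

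## 5. NECESSARY COMMUNICATION

A *cut* is a nonempty proper subset $S$ of the units. A stream or channel *crosses* the cut if exactly one of its ends is in $S$. Let $n(S)$ and $s(S)$ be the numbers of crossing streams and crossing channels. Let $r(S)$ be the largest number of crossing streams that can be deleted while leaving the flowsheet connected. Every stream lies on a recycle, so $r(S)\ge1$. If both sides of the cut are connected, then $r(S)=n(S)-1$.

The argument runs as follows. Regulation forces a topological degree of the controller network to follow the sign of $\det G$. Between two plants of opposite sign, the network must therefore acquire a spurious steady state. The crossing messages in that steady state nearly determine $r(S)$ model parameters, and this requires enough channels.

**Test plants.** Fix a cut $S$ and put $r=r(S)$. Fix a set $\mathcal F$ of $r$ crossing streams whose deletion leaves the flowsheet connected. Give each unit one input, one output and two states:

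$$
x_i^1(k+1)=u_i,\qquad x_i^2(k+1)=x_i^1-\sum_{e\in\mathrm{in}(i)}c_ew_e,\qquad y_i=x_i^2+d_i,
$$

with $w_e=b_ex_i^1$ for $e\in\mathrm{out}(i)$. For $e\in\mathrm{in}(i)$ let $t_e=1/|\mathrm{in}(i)|$, and start from $b_e=t_e$, $c_e=1$. For $e\in\mathcal F$, one of $b_e,c_e$ belongs to a unit in $S$ and the other to a unit outside $S$. Multiply the former by $\exp(\alpha_e)$ and the latter by $\exp(\beta_e)$.

The local models in $S$ now depend only on $\alpha\in\mathbb R^r$, and the others only on $\beta\in\mathbb R^r$. We call this plant $(\alpha,\beta)$. It satisfies $A^2=0$ and $y(k)=Gu(k-2)+d$ for $k\ge2$, with

$$
G=I-W(\alpha+\beta),\qquad W(\tau)_{ij}=\sum_{e:\,j\to i}t_e\exp(\tau_e),
$$

in which $\tau_e=0$ for $e\notin\mathcal F$.

The matrix $W(\tau)$ is nonnegative and irreducible. Its Perron root $\rho(\tau)$ is simple, continuous and strictly increasing in each $\tau_e$. Also $\rho(0)=1$, because $W(0)$ is stochastic. At $\tau=0$ the product of $1-\lambda$ over the other eigenvalues $\lambda$ is positive. Hence there is $\ell>0$ with

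$$
\operatorname{sign}\det(I-W(\tau))=\operatorname{sign}(1-\rho(\tau))\quad\text{for }\|\tau\|\le2\ell. \tag{5}
$$

The *test plants* are those with $\|\alpha\|,\|\beta\|\le\ell$.

Let $\iota=(1,\dots,1)^T/\sqrt r$, $J=I-2\iota\iota^T$ and $h_0=\ell/4$. Choose $0<a\le\ell/4$ so small that $\rho(\tau-h_0\iota)<1<\rho(\tau+h_0\iota)$ for $\|\tau\|\le2a$. We use the family

$$
\alpha=\xi,\qquad\beta=J\xi+h\iota,\qquad\|\xi\|\le a,\quad|h|\le h_0. \tag{6}
$$

By (5), $\det G>0$ when $h=-h_0$ and $\det G<0$ when $h=h_0$.

**Lemma 3.** *There is $\delta_0>0$ with the following properties.*

*(a) $\sigma_{\min}(I-W(\tau\pm h_0\iota))\ge\delta_0$ for $\|\tau\|\le2a$.*

*(b) Let $(\alpha,\beta)$ and $(\alpha',\beta')$ belong to (6), with parameters $(\xi,h)$ and $(\xi',h')$. If the four plants $(\alpha,\beta)$, $(\alpha',\beta')$, $(\alpha,\beta')$, $(\alpha',\beta)$ all have $\sigma_{\min}(G)<\delta_0$, then $\|\xi-\xi'\|<a/4$.*

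*Proof.* Part (a) follows from (5) and compactness. For (b), by compactness it suffices to show that $\xi=\xi'$ when all four gains are singular. By (5), $\rho$ then equals 1 at each of the points

$$
\tau=\alpha+\beta,\quad\tau'=\alpha'+\beta',\quad\alpha+\beta',\quad\alpha'+\beta .
$$

The last two differ by $(I-J)(\xi-\xi')+(h'-h)\iota$, which is a multiple of $\iota$. By strict monotonicity they coincide. Their sum is $\tau+\tau'$, so both equal $\bar\tau=(\tau+\tau')/2$.

We now use the log-convexity of the Perron root (Kingman, 1961), with its equality case. Let $z,z'$ be positive vectors with $W(\tau)z=z$ and $W(\tau')z'=z'$, and put $\bar z_i=\sqrt{z_iz_i'}$. The Cauchy–Schwarz inequality, applied to the sum over $e\in\mathrm{in}(i)$, gives $(W(\bar\tau)\bar z)_i\le\bar z_i$. Since $\rho(\bar\tau)=1$, multiplying by a positive left Perron vector shows that equality holds for every $i$. Therefore

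$$
\exp(\tau_e)\,z_j/z_i=\exp(\tau_e')\,z_j'/z_i'\quad\text{for every stream } e:j\to i .
$$

For $e\notin\mathcal F$ this says $z_j/z_j'=z_i/z_i'$. These streams connect the flowsheet, so $z$ and $z'$ are proportional, and hence $\tau=\tau'$. It follows that $\alpha'+\beta=\bar\tau=\alpha+\beta$, that is, $\xi=\xi'$. ∎

We take $\delta_0$ to be the smallest of these constants over the finitely many cuts. We take $L_0$ to be the largest value of $3\|G\|$ over the test plants of all cuts. From now on $L\ge L_0$ and $0<\delta\le\delta_0$. A test plant then belongs to $\mathcal C(L,\delta)$ exactly when $\sigma_{\min}(G)\ge\delta$, and we call such a plant *admissible*.

**Steady states of the controller network.** For a continuous map $\Psi$ of a Euclidean space into itself with bounded zero set, $\deg\Psi$ denotes the Brouwer degree on any bounded open set containing the zeros. We use homotopy invariance, the product formula and two further facts.

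- **(D1)** If $P$ is an invertible matrix, the map $(v,v')\mapsto\big(\Psi(v,v'),\,P(v'-\psi(v))\big)$ has degree $\operatorname{sign}\det P\cdot\deg\Psi(\cdot,\psi(\cdot))$. To see this, deform the argument $v'$ of $\Psi$ linearly to $\psi(v)$, which leaves the zeros unchanged. Then use $v'-\psi(v)$ as a variable and apply the product formula.
- **(D2)** If $T$ is continuous and all its orbits eventually stay in one bounded set, then $\deg(\mathrm{id}-T)=1$. This is the asymptotic fixed point theorem: the fixed point index of a map with a compact attractor equals its Lefschetz number, which is 1 on Euclidean space (Nussbaum, 1972; Granas and Dugundji, 2003).

Collect the controller states, errors and messages in $v=(\zeta,y,m)$, and define

$$
N_\theta(v)=(\zeta-f,\ -\kappa,\ m-\mu)\quad\text{evaluated at } x=0,\ u=0. \tag{7}
$$

This map is square because $\dim u=\dim y$. Its zeros are the steady states of the controller network with the plant held at rest and the errors left free. The next lemma extends the classical sign condition for integral control (Grosdidier *et al.*, 1985) to schemes of the form (3).

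**Lemma 4.** *Let a scheme regulate a compact set of open-loop stable plants with common dimensions and nonsingular gains. There is $R$ such that, for all these plants, every zero of $N_\theta$ has $\|v\|_\infty<R$. If the scheme is centered, the only zero is $v=0$. Moreover,*

$$
\deg N_\theta=\chi\operatorname{sign}\det G, \tag{8}
$$

*in which $\chi=\pm1$ depends only on the dimensions.*

*Proof.* Let $\tilde N(v,u)=(\zeta-f,\,u-\kappa,\,m-\mu)$, evaluated at $x=(I-A)^{-1}Bu$. If $\tilde N(v,u)=0$, then $(x,\zeta)$ is a closed-loop equilibrium for $d=y-Gu$, with constant error $y$. By (R1),

$$
\tilde N(v,u)=0\quad\Longrightarrow\quad y=0. \tag{9}
$$

In particular, a zero of $N_\theta=\tilde N(\cdot,0)$ is a closed-loop equilibrium for $d=0$. Thus $\zeta$ is uniformly bounded by (R2), and so are the messages, by continuity and induction along the list of channels. For a centered scheme $\zeta=0$, and then $m=0$.

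Let $T$ be the closed-loop map for $d=0$, and consider

$$
(x,\zeta,y,m,u)\mapsto(x-Ax-Bu,\ \zeta-f,\ y-Cx,\ m-\mu,\ u-\kappa).
$$

Use (D1) to eliminate $u$, then the messages in reverse order, then $y$. What remains is $\mathrm{id}-T$, so the displayed map has degree 1 by (R2) and (D2).

Now eliminate $x$ instead. Since $A$ is Schur stable, $\det(I-A)>0$. Up to a fixed permutation of coordinates, what remains is $(\tilde N(v,u),\,y-Gu)$. By (9) and the invertibility of $G$, the zeros of $(\tilde N(v,u),\,\nu y-Gu)$ are the same for all $\nu\in[0,1]$. At $\nu=0$, eliminating $u$ with $P=-G$ gives $1=\pm\operatorname{sign}\det G\cdot\deg N_\theta$, with a sign fixed by the dimensions. ∎

**A dimension bound.** The following lemma is purely topological. Its proof uses the classical approximation of a compact space by the nerve of a cover (Hurewicz and Wallman, 1941). We use the covering dimension, with $\dim\emptyset=-1$.

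**Lemma 5.** *Let $D$ be the closed ball $\|\xi\|\le a$ in $\mathbb R^r$, and let $\Omega$ be a bounded open subset of a Euclidean space. Let $N_{\xi,h}(v)$ be a square map, jointly continuous for $\xi\in D$, $|h|\le h_0$ and $v\in\bar\Omega$. Assume the following.*

*(i) For each $\xi$, the maps $N_{\xi,h_0}$ and $N_{\xi,-h_0}$ have no zeros on $\partial\Omega$ and have different degrees on $\Omega$.*

*(ii) The set $Z=\{(\xi,h,v):v\in\partial\Omega,\ N_{\xi,h}(v)=0\}$ is a union of two closed sets $Z_1,Z_2$. There is a continuous map $\Lambda$ from $Z$ to a compact metric space $Y$ such that any two points of the same $Z_j$ with equal values of $\Lambda$ have $\|\xi-\xi'\|<a/4$.*

*Then $\dim Y\ge r$.*

*Proof.* Suppose $\dim Y<r$. By compactness, the inequality in (ii) also holds whenever the two values of $\Lambda$ are sufficiently close. Cover $Y$ by finitely many open sets that small, with no point lying in more than $r$ of them.

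Let $V\subset Z$ be the preimage of one of these sets. On each of $V\cap Z_1$ and $V\cap Z_2$, the values of $\xi$ have diameter at most $a/4$. If the two pieces meet, the values of $\xi$ on $V$ have diameter at most $a/2$. If they do not meet, both are open in $Z$, and we replace $V$ by the two pieces. We obtain a finite open cover of $Z$ in which no point lies in more than $r$ members, and on each member $\xi$ varies by at most $a/2$.

Choose a value $\xi_V$ taken on each nonempty member $V$ and a subordinate partition of unity $\psi_V$. Put $\gamma=\sum_V\psi_V\xi_V$. Then $\|\gamma-\xi\|\le a/2$ on $Z$. The image $\gamma(Z)$ lies in finitely many simplices with at most $r$ vertices, so it has measure zero in $\mathbb R^r$. Choose $\eta\notin\gamma(Z)$ with $\|\eta\|<a/2$. By Tietze's theorem and radial retraction, extend $\gamma$ to $D\times[-h_0,h_0]\times\bar\Omega$ while keeping $\|\gamma-\xi\|\le a/2$.

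Consider the following homotopy in $h$, on the open set $\operatorname{int}D\times\Omega$:

$$
(\xi,v)\mapsto\big(\gamma(\xi,h,v)-\eta,\ N_{\xi,h}(v)\big). \tag{10}
$$

It has no zero with $\|\xi\|=a$, because there $\|\gamma\|\ge a/2$. It has no zero with $v\in\partial\Omega$, because $\eta\notin\gamma(Z)$. Its degree is therefore the same at $h=h_0$ and $h=-h_0$.

At either end, deform $\gamma$ linearly to $\xi$, and then deform the subscript $\xi$ of $N$ linearly to $\eta$. By (i) and the bound on $\gamma-\xi$, no boundary zero appears. The product formula shows that the degree of (10) at that end equals the degree of $N_{\eta,\pm h_0}$ on $\Omega$. These two degrees differ by (i), which is a contradiction. ∎

**Theorem 6.** *Let the flowsheet be strongly connected, $L\ge L_0$ and $0<\delta\le\delta_0$. Every scheme (3) that regulates $\mathcal C(L,\delta)$ satisfies $s(S)\ge r(S)$ for every cut. If the scheme is centered, then $s(S)\ge r(S)+1$. In particular, a centered scheme has $s(S)\ge n(S)$ whenever both sides of the cut are connected.*

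*Proof.* Put $s=s(S)$ and write $v=(v_S,\bar m,v_{S^c})$. Here $\bar m\in\mathbb R^s$ holds the crossing messages, and $v_S$ holds the controller states, errors and internal messages of side $S$.

Assign each message equation in (7) to its sender. The equations of side $S$ then involve only $(\alpha,v_S,\bar m)$, and the others involve only $(\beta,v_{S^c},\bar m)$. This gives the splicing property familiar from (Mount and Reiter, 1974). Suppose $v$ is a zero for $(\alpha,\beta)$, $v'$ is a zero for $(\alpha',\beta')$, and $\bar m=\bar m'$. Then

$$
(v_S,\bar m,v'_{S^c})\ \text{is a zero for }(\alpha,\beta'),\qquad
(v'_S,\bar m,v_{S^c})\ \text{is a zero for }(\alpha',\beta). \tag{11}
$$

Apply Lemma 4 to the admissible test plants, and let $N_{\xi,h}$ be the map (7) for the family (6). By Lemma 3(a), the plants with $h=\pm h_0$ are admissible, and their determinants have opposite signs. By (8), hypothesis (i) of Lemma 5 holds for any $\Omega$ that contains all the zeros belonging to admissible plants.

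*General schemes.* Take $\Omega=\{\|v\|_\infty<R\}$, $\Lambda=\bar m$ and $Y=[-R,R]^s$. Let $Z_1$ be the part of $Z$ on which $\|(v_S,\bar m)\|_\infty=R$, and $Z_2$ the part on which $\|v_{S^c}\|_\infty=R$.

If two points of the same $Z_j$ have the same $\bar m$, both spliced zeros in (11) also lie on $\partial\Omega$. By Lemma 4, none of the four plants is admissible. Lemma 3(b) gives $\|\xi-\xi'\|<a/4$. Lemma 5 now gives $s\ge r$.

*Centered schemes.* We first show that, for a plant in (6), a zero $v$ with $\bar m=0$ must vanish. The origin is a zero of (7) for every plant. By (11), $(v_S,0,0)$ is a zero for $(\alpha,h_0\iota-\alpha)$, and $(0,0,v_{S^c})$ is a zero for $(h_0\iota-\beta,\beta)$. Both are test plants with gain $I-W(h_0\iota)$, so both are admissible. Lemma 4 gives $v=0$.

By compactness there is then $R'>0$ such that every zero with $\|v\|=1$, for every plant in (6), has $\|\bar m\|>R'$. Take

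$$
\Omega=\{\|v\|<1,\ \|\bar m\|<R'\}.
$$

Every zero on $\partial\Omega$ has $\|\bar m\|=R'$. Thus $\Lambda=\bar m$ maps $Z$ into a sphere $Y$ of dimension $s-1$. Take $Z_1=Z_2=Z$. If two points of $Z$ have the same $\bar m$, the spliced zeros are nonzero, so again none of the four plants is admissible. Lemmas 3(b) and 5 give $s-1\ge r$. ∎

*Proof of Theorem 1.* Theorem 2 provides a scheme with $|\mathcal E|$ channels. For the lower bound, consider any centered regulating scheme and fix a spanning tree of the flowsheet. Give each unordered pair of units the integer weight

$$
\omega_{ij}=\#\{\text{channels between } i \text{ and } j\}-\#\{\text{non-tree streams between } i\text{ and } j\}.
$$

The non-tree streams that cross a cut can be deleted without disconnecting the flowsheet, so there are at most $r(S)$ of them. By Theorem 6, every cut has total weight at least 1.

Integer weights on the pairs of $M$ points with this property sum to at least $M-1$, even if some are negative. This is trivial for $M=1$. For $M\ge2$, some pair has weight at least 1. Merge that pair, discarding its weight and adding the weights that become parallel. Every remaining cut keeps its weight, and the total drops by at least 1, so the claim follows by induction.

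There are $|\mathcal E|-(M-1)$ non-tree streams. The number of channels is therefore at least $|\mathcal E|-(M-1)+(M-1)=|\mathcal E|$. ∎

**Corollary 7.** *Under the assumptions of Theorem 6, every regulating scheme, centered or not, has at least $|\mathcal E|/2$ channels. It has at least $|\mathcal E|-M/2$ channels if the flowsheet stays connected after the removal of any one unit.*

*Proof.* Let the removal of unit $i$ leave $k_i$ connected components. Each is joined to $i$ by a stream in each direction, so $k_i\le n(\{i\})/2$. Keeping one such stream per component shows that $r(\{i\})\ge n(\{i\})-k_i$. Sum the bounds $s(\{i\})\ge r(\{i\})$ over $i$, noting that each channel and each stream is counted twice. ∎

**Constraints.** The lower bounds also apply to a scheme that is linear near the origin with coefficients continuous in the local models, such as MPC with inactive constraints. Suppose such a scheme is locally asymptotically stable and offset-free for small $d$. Its linear extension is then a centered regulating scheme with the same channels.

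## 6. EXAMPLES

The first example evaluates the bounds on common flowsheets. The second shows that, for linear schemes, a number of channels proportional to the number of streams is needed even with discontinuous design rules and well conditioned plants.

### 6.1 Example 1

Consider the flowsheet of a reactor and a separator. The reactor effluent is described by flow, composition and temperature, and the recycle by flow and composition. A centered scheme that regulates the class $\mathcal C(L,\delta)$ of Theorem 1 on this flowsheet needs five channels. This is so even if both controllers measure all five streams and see each other's applied inputs. Algorithm 1 uses five. The separator sends three prices to the reactor, and the reactor sends two to the separator.

Table 1 lists this case and two others. The entry $M-1$ holds because Theorem 6 forces the channels to connect all the controllers.

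**Table 1. Number of channels required**

| Flowsheet | Centered schemes (exact) | All schemes (3) (lower bound) |
|---|---|---|
| Reactor and separator | $5$ | $4$ |
| Single recycle through $M$ units | $M$ | $M-1$ |
| One stream for each ordered pair of $M$ units | $M(M-1)$ | $M(M-3/2)$ |

### 6.2 Example 2

Take two units, each with $n$ inputs and $n$ outputs, joined by $n$ streams in each direction. With two-step delays realized as in section 5, let

$$
y(k)=\begin{bmatrix}\operatorname{diag}\alpha&I\\ I&\operatorname{diag}\beta\end{bmatrix}u(k-2)+d,\qquad\alpha,\beta\in\{0,2\}^n. \tag{12}
$$

The first designer knows $\alpha$, the second knows $\beta$, and both know the interactions. The gain splits into $2\times2$ blocks, and all its singular values lie in $[\sqrt2-1,\,3]$.

**Theorem 8.** *Consider linear schemes (3) whose coefficients and finite orders depend arbitrarily on the local models. A scheme that regulates all $4^n$ plants (12) has at least $n/2$ channels. A scheme with no channels regulates at most a fraction $(1+2^{-n/2})/2$ of them.*

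*Proof.* Pad the controllers with states that are reset to zero, so that their orders do not depend on $\alpha$ or $\beta$. The map (7) is now a square matrix $N_{\alpha,\beta}$. For every regulated plant, Lemma 4 gives

$$
\operatorname{sign}\det N_{\alpha,\beta}=\chi\operatorname{sign}\prod_{l=1}^n(\alpha_l\beta_l-1)=\chi(-1)^n(-1)^{\alpha^T\beta/4}.
$$

The right side is a Hadamard matrix of order $2^n$, indexed by $\alpha$ and $\beta$. Its norm is $2^{n/2}$.

The rows of $N_{\alpha,\beta}$ that belong to controller 1 depend only on $\alpha$, and the others only on $\beta$. Only the $s$ message columns can be nonzero in both groups of rows. Laplace expansion along the first group therefore writes $\det N_{\alpha,\beta}$ as a sum of at most $2^s$ products $\varphi(\alpha)\psi(\beta)$.

By (Forster, 2002), a real $K\times K$ matrix with sign pattern $\Sigma\in\{\pm1\}^{K\times K}$ has rank at least $K/\|\Sigma\|$. Hence $2^s\ge2^{n/2}$.

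If $s=0$, there are sign vectors $\varphi,\psi$ such that $\varphi(\alpha)\psi(\beta)$ agrees with the Hadamard matrix at every regulated plant. The number of agreements minus the number of disagreements is at most $\|\varphi\|\,2^{n/2}\,\|\psi\|=2^{3n/2}$. This gives the stated fraction. ∎

For $n=1$, every linear design without channels fails on at least one of four $2\times2$ plants. For large $n$ it fails on nearly half of the plants, although the controllers share all states and applied inputs.

## 7. CONCLUSIONS

We determined the communication needed for offset-free control of stable linear plants by continuous, time-invariant controllers designed from local models. On a strongly connected flowsheet, centered schemes need exactly one scalar channel per stream. Observing the other units' states and applied inputs does not lower this number. A cooperative scheme attains it and also reaches the constrained plant-wide optimal steady state.

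The result has definite limits. Time-varying and discontinuous feedback laws are excluded, since they can multiplex a channel or search over controllers. For nonlinear schemes, the proof uses convergence from every initial state. The constant $\delta_0$ comes from a compactness argument and has not been estimated. Algorithm 1 is not claimed to have optimal transients. We have not determined the exact count for schemes that are not centered, or for flowsheets made of several separate recycle blocks.
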